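# A Distributed Internal Model Principle without Communication: Output Regulation of Coupled Linear Agents with an Unknown Exosystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output regulation for a network of coupled linear agents, each of which measures only its own error. No agent knows the exosystem. The only prior information about it is a bound on the degree of its minimal polynomial and a compact subset of the imaginary axis containing its spectrum. The agents exchange no messages and do not synchronize their clocks.

We prove that if the network admits a decentralized, strictly proper, linear time-invariant regulator for each such exosystem separately, then one set of local learning controllers regulates it for all of them. These controllers are designed off-line from a nominal model, which may be unstable, non-minimum-phase and strongly coupled. Regulation is global and uniformly exponential, has a linear noise gain, and needs no persistent excitation. It remains exact under small perturbations of the matrices of both the network and the controllers.

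A second result treats stable agents that measure only relative outputs and whose phase is known to within 90° at the possible frequencies. Their digraph may switch, provided it always contains a spanning tree rooted at the exosystem and the dwell time is long enough.

## I. Introduction

By the internal model principle [3], a linear controller that regulates robustly must contain an exact model of the exosystem. Davison [4] determined when this can be achieved by several local controllers acting on one coupled plant. In his solution every controller is given the same model in advance. So are the controllers in the multi-agent designs [5], [6].

Cai [1] observed that most agents in a network cannot be expected to know this model. In [1], and in its sequel [2], some agents know the exosystem and the others obtain it by consensus. The eigenvalue estimates are steered around transmission zeros, and regulation follows once all local internal models converge to the true one. This is called a distributed internal model principle.

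That principle still needs an agent who knows the model exactly, a channel that carries it, and agreement on it. We ask whether any of the three is necessary.

Existing results answer parts of this question. Adaptive distributed observers [7], [8] dispense with an informed agent, but they exchange estimates over a fixed graph. For a single plant, unknown exosystems are treated in [9]–[13], among many others; for example, [9] obtains exponential regulation of a known discrete-time plant from a bound on the number of sinusoids. There one controller sees the whole error. Decentralized adaptive regulation has been studied for structured classes of interconnections [14]. We know of no result for general coupled linear networks.

The single-plant theory does not carry over, for two reasons. First, agents that learn separately hold different models, and a loop that is stable for every common model need not be stable for mismatched ones. Second, what an agent observes depends on what the others have learned. A frequency that it must eventually generate may be absent from its data until another agent changes its controller.

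The main contribution of this paper is to show that, for a compact class of exosystems, neither difficulty restricts solvability. Theorem 1 solves the problem without communication under exactly the conditions that linear time-invariant error feedback requires when the exosystem is known. Corollary 1 applies it to heterogeneous agents measuring relative outputs on any fixed rooted digraph. Theorem 2 gives one design for slowly switching rooted digraphs and for uncertainty sets that need not be small, assuming stable agents and a phase condition. We neither require nor prove that the learned models converge or agree.

Several ingredients are borrowed:

- The learner has the feedback structure of repetitive control [16], an over-parameterized filter as in [17], and batch least squares as in [18].
- The linear compensator uses sequential loop closing [19] and internal model control [20].
- Lemma 2 uses Bishop's averaging of peak functions [21], and Lemma 4 uses the Turán–Nazarov inequality [22].
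- The form of our estimate follows Miller's linear-like bounds [15].

The central new step is Proposition 1, which shows that independent, asynchronous learners jointly contract the error. Its linear dependence argument resembles the eluder dimension bound for linear models [23].

Section II formulates the problem and Section III describes the controller. Section IV states and proves the results, Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Consider $N$ agents acting on the network

$$\dot x=Ax+Bu+Pw+d_x,\qquad z=Cx+Du+Qw,\qquad \dot w=Sw. \tag{1}$$

Here $u=\mathrm{col}(u_1,\dots,u_N)$ and $z=\mathrm{col}(z_1,\dots,z_N)$, with $u_i\in\mathbb R^{m_i}$, $z_i\in\mathbb R^{q_i}$ and $q=\sum_i q_i$. Agent $i$ applies $u_i$ and measures only the $i$th block $e_i$ of

$$e=H(t)z+d_e. \tag{2}$$

The noise $d=(d_x,d_e)$ is locally square integrable. We consider two cases.

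*Own errors.* Here $H=I$, and the matrices in (1) have no special structure.

*Relative outputs.* Here $A,B,C,D$ are block diagonal with blocks $A_i,B_i,C_i,D_i$, all $q_i$ are equal, and

$$e_i=\sum_{j=0}^N a_{ij}(t)(z_i-z_j)+d_{e,i},\qquad z_0:=0 .$$

If $z_i$ is the output of agent $i$ minus a common reference, then $z_i-z_j$ is a difference of outputs. The weights are nonnegative, and $(j,i)$ is an edge when $a_{ij}>0$. The digraph is *rooted* if every node is reachable from node $0$. In this case $H=L^-\otimes I$, where $L^-$ is the Laplacian with the row and column of node $0$ removed.

Write $\iota=\sqrt{-1}$. Fix an even integer $k\ge2$ and a nonempty compact set $\Omega=-\Omega\subset\mathbb R$. Let $\Pi$ be the compact set of real monic polynomials of degree $k$ with all roots in $\iota\Omega$. An exosystem is *admissible* if $p(S)=0$ for some $p\in\Pi$. This covers every $S$ with spectrum in $\iota\Omega$ and minimal polynomial of degree at most $k$. Frequencies may be repeated, arbitrarily close, or unexcited.

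A *$p$-signal* is a vector or matrix function $f$ on $\mathbb R$ with $p(d/dt)f=0$. Thus $Pw$ and $Qw$ are $p$-signals. Put

$$|w|_0:=\max_{0\le t\le1}|(Pw(t),Qw(t))|.$$

Let $\chi$ collect $x$ and the states of the linear filters in the controllers.

*Problem.* Design local controllers that achieve *uniform regulation* over a given uncertainty set. That is, there must be $c,\alpha>0$ such that, for all $t\ge0$,

$$|z(t)|+|\chi(t)-\chi^*(t)|\le c\,e^{-\alpha t}\big(|\chi(0)|+|w|_0\big)+c\Big(\int_0^t e^{-2\alpha(t-s)}|d(s)|^2ds\Big)^{1/2}. \tag{3}$$

Here $\chi^*$ is a $p$-signal that depends linearly on $w$ and is bounded when $w$ is bounded. The same constants must serve all points of the uncertainty set, all admissible $S$, all $P,Q,d$, all initial conditions, and all update schedules allowed below.

## III. Structure of Distributed Controller

For the case of own errors we make two assumptions on the nominal network.

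**(A1)** There are local compensators $\dot\eta_i=E_i\eta_i+F_ie_i$, $u_i=K_i\eta_i$ that make the closed-loop matrix Hurwitz.

**(A2)** For each $\omega\in\Omega$ there are $R_i\in\mathbb C^{m_i\times q_i}$ such that, with $R=\mathrm{diag}(R_i)$,

$$\det\begin{bmatrix}A-\iota\omega I&BR\\ C&DR\end{bmatrix}\ne0 .$$

When $D=0$, (A1) says that no decentralized fixed mode lies in the closed right half-plane [24]; a fast low-pass filter makes the compensators of [24] strictly proper. When $m_i=q_i$ for all $i$, (A2) says that the network has no invariant zero in $\iota\Omega$.

Each local controller consists of a fixed linear compensator and an internal model learner.

**Linear compensator.** With a new input $v_i\in\mathbb R^{q_i}$, let

$$\dot\eta_i=E_i\eta_i+F_ie_i+L_iv_i,\qquad u_i=K_i\eta_i . \tag{4}$$

We will have either $H=I$ or all $F_i=0$. With $\bar x=(x,\eta)$, the compensated network is then

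$$\dot{\bar x}=\bar A\bar x+\bar Bv+\bar Pw+\bar d,\qquad z=\bar C\bar x+Qw,\qquad e=H(t)z+d_e . \tag{5}$$

The barred matrices are constant. The signal $\bar Pw$ is a linear function of $(Pw,Qw)$, and $\bar d$ is a linear function of $d$. For each value of $H$ put

$$G(s)=H\bar C(sI-\bar A)^{-1}\bar B.$$

**Lemma 1.** *Let $H=I$ and let (A1), (A2) hold. Then (4) can be chosen so that $\bar A$ is Hurwitz and $\|I-G(\iota\omega)\|<1/2$ for all $\omega\in\Omega$.*

*Proof.* We use a genericity fact twice. Let $f(\omega,Z)$ be a polynomial in $Z\in\mathbb C^b$ whose coefficients are rational in $\omega$ without real poles. Suppose $f(\omega,\cdot)\not\equiv0$ for each $\omega\in\Omega$. Then, for almost every $(Z_0,Z_1)\in\mathbb R^{2b}$,

$$f\big(\omega,Z(\iota\omega)\big)\neq0\ \text{ on }\Omega,\qquad\text{where } Z(s)=\frac{Z_0+sZ_1}{(s+1)^2}. \tag{6}$$

To see this, consider the semialgebraic set of $(\omega,Z_0,Z_1)$ with $f(\omega,\cdot)\not\equiv0$ and $f(\omega,Z(\iota\omega))=0$. For $\omega\ne0$, the map $(Z_0,Z_1)\mapsto Z(\iota\omega)$ is a real isomorphism onto $\mathbb C^b$, so the fiber has dimension at most $2b-2$. The fiber over $0$ has dimension at most $2b-1$. Hence the set, and its projection to $\mathbb R^{2b}$, have dimension at most $2b-1$.

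*Squaring down.* Apply the compensators of (A1), perturbed slightly so that no $E_i$ has an imaginary eigenvalue. Let $G_0$ be the stable closed-loop transfer matrix from an additive input to $z$.

For $R$ as in (A2), $G_0(\iota\omega)R$ is nonsingular. Indeed, a steady state at $\iota\omega$ with $z=0$ has zero compensator state, and then vanishes by (A2). Apply (6) to $\det(G_0(\iota\omega)R)$, with the entries of the blocks $R_i$ as variables. This gives a stable, strictly proper, block diagonal $R(s)$ such that $G_1=G_0R$ is invertible on $\iota\Omega$.

*Creating pivots.* Add the local feedback $-\kappa(s)e$ to the input of $G_1$, where $\kappa(s)=(\kappa_0+\kappa_1s)/(s+1)^2$ is scalar. For small coefficients the loop stays stable, and its transfer matrix satisfies $G_2^{-1}=G_1^{-1}+\kappa I$ on $\iota\Omega$.

Each trailing principal minor of $G_1^{-1}+\kappa I$ is a monic polynomial in $\kappa$. Apply (6) to their product, with denominators cleared by a power of $\det G_1$. We obtain small coefficients for which none of these minors vanishes on $\iota\Omega$. By Jacobi's complementary minor identity, no leading principal minor of $G_2$ vanishes there.

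*Closing the loops.* Treat the scalar channels $j=1,\dots,q$ in turn. Let $W$ be the current stable, strictly proper transfer matrix, initially $G_2$, and let $a^{(j)}$ be its $j$th input. With a stable proper filter $\psi$, set

$$a^{(j)}=\psi(s)\big(v^{(j)}-e^{(j)}+W_{jj}(s)a^{(j)}\big).$$

This law is well posed and uses the signals of one agent only. Its nominal return difference is $1+\psi(W_{jj}-W_{jj})=1$, so internal stability is preserved. The new transfer matrix has columns $\psi W_{\cdot j}$ and $W_{\cdot l}-\psi W_{jl}W_{\cdot j}$ for $l\ne j$.

With $\psi=1/W_{jj}$, these would be the steps of Gauss–Jordan elimination by columns. The pivots would be ratios of leading principal minors of $G_2$, hence nonzero on $\iota\Omega$, and the final matrix would be $I$.

Now $s\mapsto1/(s+1)$ maps $\iota\Omega$ to a proper compact subset of a circle. By Runge's theorem, if $W_{jj}\neq0$ on $\iota\Omega$, some polynomial $\psi$ in $1/(s+1)$ makes $|\psi W_{jj}-1|$ as small as we like there. By symmetry its coefficients can be taken real. Each elimination step is continuous where its pivot is nonzero. So, with sufficiently accurate choices, the final matrix is within $1/2$ of $I$ on $\iota\Omega$. Since $R(s)$ is strictly proper, the resulting compensators have the form (4). $\square$

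The learner needs only a weaker property. A compact family $\mathcal N$ of quadruples $(\bar A,\bar B,\bar C,H)$ satisfies **condition (C)** if every $\bar A$ is Hurwitz and

$$\det\big(I-\Lambda+\Lambda G(\iota\omega)\big)\ne0 \tag{7}$$

for every member, every $\omega\in\Omega$, and every $\Lambda=\mathrm{diag}(\lambda_iI_{q_i})$ with $\lambda_i\in[0,1]$. One may read $\lambda_i$ as the extent to which agent $i$ has learned the frequency $\omega$.

**Internal model learner.** Agent $i$ has a filter state $\xi_i\in\mathbb R^{r\times q_i}$ and a parameter $\theta_i$ in a compact convex set $\Theta\subset\mathbb R^r$:

$$v_i=\xi_i^\top\theta_i,\qquad y_i=v_i-e_i,\qquad \dot\xi_i=\Phi_i\xi_i+\gamma_i\,y_i^\top . \tag{8}$$

Thus $v_i$ is a prediction of $y_i$, and $e_i$ is the prediction error.

The parameter is piecewise constant and right continuous. It changes only at the agent's own update times $t_{i,0}<t_{i,1}<\cdots$. These are arbitrary subject to

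$$0\le t_{i,0}\le2T,\qquad T\le t_{i,l+1}-t_{i,l}\le2T.$$

Put $h=3Nr+7$. For $l\ge h$, the agent chooses any

$$\theta_i(t_{i,l})\in\arg\min_{\theta\in\Theta}\int_{t_{i,l-h}}^{t_{i,l}}|y_i-\xi_i^\top\theta|^2\,dt . \tag{9}$$

Earlier values are arbitrary in $\Theta$. Rule (9) is a convex program, and it requires storing $h$ Gram matrices.

It remains to choose the filter and $\Theta$. Let $\Omega'\supset\Omega$ be open. Call a stable, strictly proper, real rational function $\lambda$ *$\varepsilon$-shaped* if

$$\mathrm{dist}\big(\lambda(\iota\omega),[0,1]\big)\le\varepsilon\ \ (\omega\in\mathbb R),\qquad |\lambda(\iota\omega)|\le\varepsilon\ \ (\omega\notin\Omega').$$

Write $\lambda\equiv1\pmod p$ if $p$ divides the numerator of $1-\lambda$.

**Lemma 2.** *Given $\Omega'$ and $\varepsilon>0$, there are an order $r$, a compact convex set $\Theta\subset\mathbb R^r$, and a compact neighborhood $\mathcal F$ of a nominal filter pair with the following properties. For each $(\Phi,\gamma)\in\mathcal F$, the matrix $\Phi$ is Hurwitz, and $\lambda_\theta(s)=\theta^\top(sI-\Phi)^{-1}\gamma$ satisfies:*

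*(a) $\lambda_\theta$ is $\varepsilon$-shaped for every $\theta\in\Theta$;*

*(b) for every $p\in\Pi$ there is $\theta\in\Theta$ with $\lambda_\theta\equiv1\pmod p$.*

The proof is in the Appendix.

Let $\mathcal N$ satisfy (C). By compactness, choose $\Omega'$ and $\varepsilon$ so that (7) holds for $\omega\in\Omega'$ and for all complex $\lambda_i$ within $\varepsilon$ of $[0,1]$. Decrease $\varepsilon$ so that also $\varepsilon\|I-G(\iota\omega)\|<1$ for all real $\omega$ and all members of $\mathcal N$. Take $\Theta$ and $(\Phi_i,\gamma_i)\in\mathcal F$ from Lemma 2. Then any combination of local models is stabilizing.

**Lemma 3.** *Let $M$ be the matrix of the loop (5), (8) with $H$ and $\theta=(\theta_1,\dots,\theta_N)\in\Theta^N$ frozen. There are $c,a>0$ such that $\|e^{Mt}\|\le ce^{-at}$ for all such $M$ and all $t\ge0$.*

*Proof.* An eigenvector of $M$ for an eigenvalue $\iota\omega$ gives $(I-\Lambda+\Lambda G(\iota\omega))v=0$, where $\Lambda=\mathrm{diag}(\lambda_{\theta_i}(\iota\omega)I)$. By the choice of $\varepsilon$ and $\Omega'$, this forces $v=0$. The eigenvector then vanishes, because $\bar A$ and the $\Phi_i$ are Hurwitz. So $M$ has no imaginary eigenvalue.

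The same holds with $\theta$ replaced by $\tau\theta$, $0\le\tau\le1$. At $\tau=0$ the matrix is block triangular and Hurwitz, so $M$ is Hurwitz. Compactness gives uniform constants. $\square$

## IV. Main Result

**Theorem 1.** *Consider (1), (2) with $H=I$. The following are equivalent.*

*(i) For each $p\in\Pi$ there are local compensators of the form in (A1), depending on $p$, that stabilize the nominal network and give $z(t)\to0$ when $d=0$, for all $P,Q$ and all $S$ with $p(S)=0$.*

*(ii) (A1) and (A2) hold.*

*When they hold, there are local controllers (4), (8), (9), independent of $p$, that achieve uniform regulation over a neighborhood of the nominal values of $(A,B,C,D)$ and of all the controller matrices $(E_i,F_i,L_i,K_i,\Phi_i,\gamma_i)$.*

**Corollary 1.** *Consider relative outputs on a fixed rooted digraph. Suppose that, for each $i$, $D_i=0$, $(A_i,B_i)$ is stabilizable, $(C_i,A_i)$ is detectable, and*

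$$\begin{bmatrix}A_i-\iota\omega I&B_i\\C_i&0\end{bmatrix}\ \text{has full row rank for all }\omega\in\Omega .$$

*Then controllers (4), (8), (9), designed for this digraph, achieve uniform regulation over a neighborhood of the nominal agents.*

**Theorem 2.** *Consider relative outputs. Let $(A_i,B_i,C_i,D_i)$ range over a compact set $\mathcal P_i$ on which $A_i$ is Hurwitz, and let $G_i$ be its transfer matrix. Suppose there are stable, strictly proper $R_i(s)$ such that*

$$(G_iR_i)(\iota\omega)+(G_iR_i)(\iota\omega)^*>0\quad\text{on }\mathcal P_i\times\Omega . \tag{10}$$

*Fix $0<a_{\min}\le a_{\max}$. Then there are $T$ and controllers (4), (8), (9) that achieve uniform regulation over $\mathcal P_1\times\dots\times\mathcal P_N$ and over all piecewise constant weighted digraphs that are rooted at every time, have edge weights in $[a_{\min},a_{\max}]$, and have dwell time at least $T$.*

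Some remarks precede the proofs.

*Remark 1.* In [1], agent $i$ measures $z_i+Q_i(w_i-w)$, where $w_i$ comes from a generator running over a jointly connected digraph. Whenever $w_i-w$ decays exponentially, it is a decaying noise in (3). Theorem 1 therefore removes the eigenvalue consensus from that architecture and allows physical coupling. In exchange, we need nonresonance on all of $\Omega$, whereas [1] needs it only at the true eigenvalues.

*Remark 2.* A linear regulator generally loses exactness when its internal model is perturbed. In Theorem 1 all the listed controller matrices may be perturbed; only the two algebraic relations in (8) and the rule (9) are taken as exact. In particular, the agents' clocks may run at different constant rates close to one. Also, since the initial data are arbitrary, (3) restarts whenever the exosystem jumps to another admissible one.

*Remark 3.* The controllers operate locally, but the off-line design in Theorem 1 uses the nominal model of the whole network. The order $r$ and the period $T$ may be large, and the neighborhood may be small. We claim necessity of (A1) and (A2) only for the linear problem (i). Theorem 2 does not cover digraphs that are merely jointly connected.

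The proofs use three facts about $p$-signals, established in the Appendix.

**Lemma 4.** *The following hold with constants independent of $p\in\Pi$ and of the intervals.*

*(a) For a $p$-signal $f$ and bounded intervals $J\subset\mathcal I$ of positive length,*

$$\sup_{\mathcal I}|f|\le c\,(|\mathcal I|/|J|)^{k-1}\,|J|^{-1/2}\,\|f\|_{L^2(J)} .$$

*(b) Let $M$ range over a compact set of Hurwitz matrices, and let $f$ be a $p$-signal. Then $\dot\zeta=M\zeta+f$ has exactly one $p$-signal solution, its* steady state. *If $|\mathcal I|\ge1$, then $\sup_{\mathcal I}|\zeta|\le c\sup_{\mathcal I}|f|$.*

*(c) Let $\mathcal N$ satisfy (C). For each member, the steady-state map $v\mapsto e$ of (5), with $w=0$ and $d=0$, is a bijection on $p$-signals. If $|\mathcal I|\ge1$, then $\sup_{\mathcal I}|v|\le c\sup_{\mathcal I}|e|$.*

Both theorems follow from the next result.

**Proposition 1.** *Let $\mathcal N$ satisfy (C), and choose the learners as in Section III. For every sufficiently large $T$, they achieve uniform regulation of (5) over all $(\Phi_i,\gamma_i)\in\mathcal F$ and all $(\bar A,\bar B,\bar C,H(t))\in\mathcal N$ with $H$ piecewise constant and of dwell time at least $T$.*

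Here $|w|_0$ and $d$ refer to $(\bar Pw,Qw)$ and $(\bar d,d_e)$. In our applications these are bounded by constant multiples of the original quantities.

*Proof.* Fix $p\in\Pi$ with $p(S)=0$. By Lemma 2(b), choose $\theta_i^*\in\Theta$ with $\lambda_{\theta_i^*}\equiv1\pmod p$ for the filter of agent $i$. For $\phi\in\mathbb R^{Nr}$ write $\xi\cdot\phi:=\mathrm{col}(\xi_i^\top\phi_i)$.

On $p$-signals, the operator $\lambda_{\theta^*_i}(d/dt)$ is the identity. Hence, for *every* $p$-signal $y$, the steady state $\xi$ of the filters driven by $y$ satisfies

$$\xi\cdot\theta^*=y . \tag{11}$$

Taking $\Lambda=I$ in (7) shows that each $H$ is nonsingular. By Lemma 4(b),(c), there are $p$-signals $\bar x^*,v^*$ that solve the noise-free equations (5) with $z=0$. They do not depend on $H$. Let $\xi^*$ be the steady state of the filters driven by $y^*:=v^*$, and put $\chi^*=(\bar x^*,\xi^*)$. This signal is linear in $w$. On each unit interval it is bounded by a constant times the maximum of $|(\bar Pw,Qw)|$ there.

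Put $\delta=\chi-\chi^*$ and $\phi(t)=\theta(t)-\theta^*$. By (11),

$$v-v^*=(\xi-\xi^*)\cdot\theta+\xi^*\cdot\phi.$$

Therefore

$$\dot\delta=M(t)\delta+B_0\big(\xi^*(t)\cdot\phi(t)\big)+B_0'd, \tag{12}$$

where $M(t)$ is as in Lemma 3 and $B_0,B_0'$ are uniformly bounded. Define

$$\mu(t)=|\delta(t)|+\sup_{t\le s\le t+T}|\xi^*(s)\cdot\phi(t)| .$$

We will show that, for large $T$ and all $t\ge3hT$,

$$\mu(t)\le\tfrac12\sup_{[t-3hT,\,t]}\mu+c\,\|d\|_{L^2[t-3hT,\,t]} . \tag{13}$$

Fix such a $t$. Put $\mathcal I_0=[t-3hT,t]$ and

$$Y=\sup_{\mathcal I_0}\mu+\|d\|_{L^2(\mathcal I_0)} .$$

For a $p$-signal $f$, let $\|f\|$ be its supremum on $[t-3hT,t+T]$. In Steps 1–4, $c$ denotes constants that are independent of $T\ge1$, of $p$, and of the trajectory. In expressions such as $\|\xi^*\cdot\phi(s)\|$, the vector $\phi(s)$ is held fixed. Lemma 4(a) gives

$$\|\xi^*\cdot\phi(s)\|\le cY\qquad(s\in\mathcal I_0).$$

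*Step 1: the true model fits the data.* The update and switching times cut $\mathcal I_0$ into at most $(N+1)(3h+1)+1$ pieces. On a piece $J$, freeze $\theta$ and $H$. Let $\delta^J$ be the steady state of (12) with $d=0$.

Then $\chi^J=\chi^*+\delta^J$ is a $p$-signal solution of the frozen noise-free loop. Denote its signals by $\xi^J,v^J,y^J,e^J$. By Lemma 4(b),

$$\|\chi^J-\chi^*\|\le cY . \tag{14}$$

On $J$, the difference $\chi-\chi^J$ solves $\dot\zeta=M\zeta+B_0'd$ from an initial value of size at most $cY$. By Lemma 3,

$$\|\xi-\xi^J\|_{L^2(J)}+\|y-y^J\|_{L^2(J)}\le cY . \tag{15}$$

By (11), $y^J=\xi^J\cdot\theta^*$, whatever parameters the agents are using. Summing over the pieces gives

$$\|y-\xi\cdot\theta^*\|_{L^2(\mathcal I_0)}\le cY . \tag{16}$$

*Step 2: later parameters fit earlier steady states.* Put $n=Nr+1$, so that $h=3n+4$, and let $b=t-hT$.

For $j=0,\dots,n$, the interval $[b+3jT,\,b+(3j+1)T)$ contains at most $N+1$ update or switching times. So it contains an interval $J_j$ of length at least $T/(N+2)$ that lies in one piece. Use the superscript $j$ for the parameter and the steady-state signals of that piece.

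Let $b+3(j+1)T\le s\le t$. The value $\theta_i(s)$ was chosen at an update time

$$t_{i,l}\ge s-2T\ge b+(3j+1)T .$$

Since $b\ge2hT$ and $t_{i,l}\le2(l+1)T$, we have $l\ge h$, so (9) was in force. The window in (9) has length between $hT$ and $2hT$. It therefore contains $J_j$ and lies in $\mathcal I_0$.

On this window $\theta_i(s)$ fits at least as well as $\theta_i^*$. By (16) and the triangle inequality,

$$\|\xi_i^\top\phi_i(s)\|_{L^2(J_j)}\le cY.$$

Since $\phi$ is bounded, (15) lets us replace $\xi_i$ by $\xi_i^j$. Lemma 4(a) then gives

$$\|\xi^j\cdot\phi(s)\|\le cT^{-1/2}Y\qquad\text{for } b+3(j+1)T\le s\le t . \tag{17}$$

In particular, $\|\xi^j\cdot\phi^l\|\le cT^{-1/2}Y$ whenever $j<l$.

*Step 3: one of the steady states has a small error.* By (11),

$$e^l=v^l-y^l=\xi^l\cdot\phi^l.$$

This is the case $j=l$, which (17) does not cover.

The $n$ vectors $\phi^1,\dots,\phi^n\in\mathbb R^{Nr}$ satisfy a nontrivial relation $\sum_j\beta_j\phi^j=0$. Put $\rho=T^{-1/(2n)}\le1$, and choose $l\in\{1,\dots,n\}$ to maximize $|\beta_l|\rho^l$. Then $|\beta_j/\beta_l|\le\rho^{\,l-j}$ for all $j$. Collecting the terms with $j<l$ into a remainder $\varrho$, we get

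$$\phi^l=\sum_{j>l}\beta_j'\phi^j+\varrho,\qquad|\beta_j'|\le\rho^{-(n-1)},\qquad|\varrho|\le c\rho .$$

Consequently,

$$e^l=\xi^0\cdot\phi^l+\sum_{j>l}\beta'_j\big(\xi^l\cdot\phi^j-\xi^0\cdot\phi^j\big)+(\xi^l-\xi^0)\cdot\varrho .$$

Apply (17) to every term but the last, and note that $T^{-1/2}=\rho^n$. For the last term, (14) gives $\|\xi^l-\xi^0\|\le cY$. Subtracting $\xi^0$ is what makes this bound independent of the amplitude of $w$. We obtain

$$\|e^l\|\le c\rho Y . \tag{18}$$

*Step 4: all final parameters are good.* The signal $e^l$ is the steady-state response of the network to $v^l-v^*$. Lemma 4(c) and (18) give $\|v^l-v^*\|\le c\rho Y$. Since $y^l-y^*=v^l-v^*-e^l$, Lemma 4(b) gives $\|\xi^l-\xi^*\|\le c\rho Y$.

Now $t-T=b+3(n+1)T$. So (17), with $j=l$, yields

$$\|\xi^*\cdot\phi(s)\|\le c\rho Y\qquad\text{for all } s\in[t-T,t].$$

On this interval $M(\cdot)$ has at most $2(N+1)$ jumps. Its transition matrix from $s$ to $t$ is therefore bounded by $ce^{-a(t-s)}$. From (12),

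$$\mu(t)\le c\,(e^{-aT}+\rho)\,Y+c\,\|d\|_{L^2(\mathcal I_0)} .$$

For large $T$ this proves (13).

*Step 5: iteration.* Fix such a $T$. From now on constants may depend on it. Choose $\alpha$ with $e^{3h\alpha T}=3/2$, and put

$$U(t)=\sup_{0\le s\le t}e^{\alpha s}\mu(s),\qquad V(t)=|\chi(0)|+|w|_0+\Big(\int_0^te^{2\alpha s}|d(s)|^2ds\Big)^{1/2}.$$

Equation (12) has bounded coefficients and $\phi$ is bounded, so $U(t)$ is finite. Together with Lemma 4(a), this also gives $e^{\alpha s}\mu(s)\le cV(s)$ for $s\le3hT$.

For larger $s$ we use (13). It follows that $U(t)\le\frac34U(t)+cV(t)$, and so $\mu(t)\le4c\,e^{-\alpha t}V(t)$. Since $z=\bar C(\bar x-\bar x^*)$, this proves (3). $\square$

*Proof of Theorem 1.* Assume (ii), and take (4) from Lemma 1. On a small compact neighborhood of the network and compensator matrices, $\bar A$ stays Hurwitz and $\|I-G\|\le1/2$ on $\iota\Omega$. Then $\|\Lambda(I-G)\|\le1/2$, so (C) holds. Proposition 1 gives uniform regulation.

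If instead we freeze $\theta=\theta^*$, the controllers have the form in (A1). With $d=0$, equation (12) becomes $\dot\delta=M\delta$ with $M$ Hurwitz. This gives (i).

Conversely, assume (i). Then (A1) holds. Fix $\omega\in\Omega$ and take the compensators for $p=(s^2+\omega^2)^{k/2}$.

The matrix $[\,\iota\omega I-E_i\ \ F_i\,]$ has full row rank, since otherwise $\iota\omega$ would be a closed-loop eigenvalue. Hence $\dim\ker(\iota\omega I-E_i)\le q_i$. Let $R_i$ be a matrix whose $q_i$ columns span $K_i\ker(\iota\omega I-E_i)$.

By linearity we may take $(Pw,Qw)=fe^{\iota\omega t}$ for any complex vector $f$. In the resulting steady state $z=0$. So $\eta_i\in\ker(\iota\omega I-E_i)$, and $u_i$ lies in the range of $R_i$. Thus $-f$ lies in the range of the square matrix in (A2), which is therefore nonsingular. $\square$

*Proof of Theorem 2.* Let (4) be a stable realization of $u_i=R_i(s)v_i$, with $F_i=0$. The allowed weights form a finite union of compact boxes, so the resulting family $\mathcal N$ is compact. We verify (7).

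Suppose $(I-\Lambda+\Lambda G(\iota\omega))v=0$ with $v\ne0$. Put $\zeta_i=(G_iR_i)(\iota\omega)v_i$ and $\zeta_0=0$. By (10), $\zeta\ne0$. Multiplying the $i$th block equation by $\zeta_i^*$ gives

$$(1-\lambda_i)\,\mathrm{Re}(\zeta_i^*v_i)+\lambda_i\sum_{j=0}^Na_{ij}\,\mathrm{Re}\big(\zeta_i^*(\zeta_i-\zeta_j)\big)=0 .$$

Take $i$ with $|\zeta_i|$ maximal. The first real part is positive by (10), and all the others are nonnegative. So $\lambda_i=1$, and $\zeta_j=\zeta_i$ whenever $a_{ij}>0$.

Repeat this backwards along a path from node $0$ to $i$. We get $\zeta_i=\zeta_0=0$, a contradiction. Hence (C) holds, and Proposition 1 applies. $\square$

*Proof of Corollary 1.* The preceding argument, with $G_iR_i$ replaced by $I$ and $\lambda_i\in\{0,1\}$, shows that every principal block submatrix of $H$ is nonsingular. So it suffices to apply Theorem 1 with regulated output $Hz$.

By [25], $s$ is a decentralized fixed mode if and only if, for some set $\mathcal S$ of agents (possibly empty or full),

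$$\mathrm{rank}\begin{bmatrix}A-sI&B_{\mathcal S}\\(HC)_{\mathcal S^c}&0\end{bmatrix}<\dim x .$$

Here we keep the inputs of $\mathcal S$ and the outputs of its complement.

Let $\mathrm{Re}\,s\ge0$. After permuting rows and columns, this matrix is block triangular. One diagonal block is $\mathrm{diag}_{i\in\mathcal S}[A_i-sI\ \ B_i]$, which has full row rank by stabilizability. The other stacks $\mathrm{diag}_{i\notin\mathcal S}(A_i-sI)$ on $H_{\mathcal S^c\mathcal S^c}\,\mathrm{diag}_{i\notin\mathcal S}(C_i)$, and has full column rank by detectability. The rank is thus at least $\dim x$, so (A1) holds.

In the matrix displayed in the corollary, the first block column has full column rank by detectability. Complete it to a basis using $q_i$ of the remaining columns, and let $R_i$ select those columns. Since $H$ is nonsingular, (A2) follows. $\square$

## V. Examples

*Crossed actuation.* Let two agents act through a stable realization of

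$$\begin{bmatrix}z_1\\z_2\end{bmatrix}=\begin{bmatrix}0&g(s)\\g(s)&0\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}+Qw,\qquad g(s)=\frac{1-s}{(1+s)^2}.$$

The network is non-minimum-phase, and in open loop neither agent's input reaches its own error. No local input filters can give (C), since (7) fails at $\Lambda=\mathrm{diag}(1,0)$.

Nevertheless, (A1) and (A2) hold for every compact $\Omega$, so Theorem 1 applies. The role of the small feedback in Lemma 1 is visible here. Under $u=-\kappa z+u'$, the diagonal entries become $-\kappa g^2/(1-\kappa^2g^2)$. Each agent then reaches its own error through the other agent's loop.

*The oscillators of [1].* The agents there have

$$A_i=\begin{bmatrix}0&\omega_i\\-\omega_i&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_i=\begin{bmatrix}1&0\end{bmatrix}.$$

They are controllable and observable and have no finite zeros. Corollary 1 therefore applies on every fixed rooted digraph, for every $\Omega$ and $k$.

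Now add damping by placing $-\sigma_i$ in the lower right entry of $A_i$. Then $G_i(s)=\omega_i/(s^2+\sigma_is+\omega_i^2)$, and

$$\mathrm{Re}\big(\iota\omega\,G_i(\iota\omega)\big)=\frac{\omega_i\sigma_i\omega^2}{(\omega_i^2-\omega^2)^2+\sigma_i^2\omega^2}>0\qquad(\omega\ne0).$$

Let $(\omega_i,\sigma_i)$ range over any compact subset of $(0,\infty)^2$, and suppose $0\notin\Omega$. Then $R_i(s)=s/(1+\tau s)^2$ satisfies (10) for small $\tau>0$. Theorem 2 gives one design for all these agents and all slowly switching rooted digraphs with weights in a given range.

## VI. Conclusions

For a compact class of exosystems with imaginary spectrum, the agents of a coupled linear network need not be told the internal model, transmit it, or agree on it. If decentralized linear error feedback can regulate for each exosystem separately, then local least-squares learners can regulate for the whole class, uniformly exponentially and robustly to small perturbations.

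Two properties take the place of consensus. Every combination of local models stabilizes the network, and the true model fits the steady-state data of every agent whatever the others are doing. Sharp bounds on the controller order and on the convergence rate remain open.

## Appendix

*Proof of Lemma 2.* Fix $p\in\Pi$, and let $\Omega_p=\{\omega:p(\iota\omega)=0\}$. For $a>0$ put

$$f_a(s)=p(s)/p(s+a).$$

This function is stable, equals $1$ at infinity, and has modulus at most $1$ on the imaginary axis. As $a\to0$, $f_a(\iota\omega)\to1$ uniformly outside any neighborhood of $\Omega_p$.

Let $n$ be a positive integer, and put $U_0=\Omega'$. For $j=1,\dots,n$, first choose $a_j$ so that $|f_{a_j}(\iota\omega)-1|\le1/n$ off $U_{j-1}$. Then choose an open set $U_j$ with $\Omega_p\subset U_j\subset U_{j-1}$ on which $|f_{a_j}(\iota\omega)|\le1/n$.

For each $\omega$, all but at most one of the numbers $f_{a_j}(\iota\omega)$ lie within $1/n$ of $\{0,1\}$. Hence

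$$\lambda=1-\frac1n\sum_{j=1}^nf_{a_j}$$

is $(2/n)$-shaped, and $\lambda\equiv1\pmod p$. Take $2/n\le\varepsilon/5$.

Next we pass to a common filter. Let $\mathcal V_r$ be the real span of $(s+1)^{-1},\dots,(s+1)^{-r}$. Reduction modulo $p$ is an isomorphism from $\mathcal V_k$ onto $\mathbb R[s]/(p)$, because $s+1$ is invertible modulo $p$. If classes are represented by remainders, this isomorphism and its inverse depend continuously on $p$.

The variable $\zeta=1/(s+1)$ maps the closed right half-plane, together with infinity, onto the disc $|\zeta-\frac12|\le\frac12$. The function $\lambda/\zeta$ is holomorphic near this disc. Its Taylor polynomials at $\frac12$ are real and converge uniformly on a neighborhood of the disc.

So $\lambda$ can be approximated by elements of $\bigcup_r\mathcal V_r$ whose remainders modulo $p$ tend to $1$. A small correction in $\mathcal V_k$ then gives a $(2\varepsilon/5)$-shaped element of some $\mathcal V_r$, $r\ge k$, that is congruent to $1$ modulo $p$. For $p'\in\Pi$ near $p$, a further small correction gives a $(3\varepsilon/5)$-shaped element of the same $\mathcal V_r$ that is congruent to $1$ modulo $p'$. Since $\Pi$ is compact, one $r$ serves all $p\in\Pi$.

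Choose the nominal pair so that $(sI-\Phi)^{-1}\gamma=\mathrm{col}\big((s+1)^{-j}\big)_{j=1}^r$. Let $\Theta$ be the set of $\theta$ for which the nominal $\lambda_\theta$ is $(4\varepsilon/5)$-shaped. It is closed and convex. It is bounded because the supremum on the imaginary axis is a norm on $\mathcal V_r$.

Finally, perturb $(\Phi,\gamma)$. The change in $\lambda_\theta$ tends to zero with the perturbation, uniformly for $\theta\in\Theta$ and $\mathrm{Re}\,s\ge-\frac12$. This gives (a) on a small neighborhood $\mathcal F$.

For small perturbations, the first $k$ coordinates of $\theta$ still map isomorphically onto $\mathbb R[s]/(p)$, with inverse bounded uniformly in $p$. So each $(3\varepsilon/5)$-shaped solution above needs only a uniformly small correction to restore the congruence. After shrinking $\mathcal F$, the corrected parameter lies in $\Theta$. This gives (b). $\square$

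*Proof of Lemma 4.* (a) The Turán–Nazarov inequality [22] states the following. If $f=\sum_{j=1}^kc_je^{\iota\omega_jt}$ with real $\omega_j$, and $\mathcal E$ is a subset of positive measure of an interval $\mathcal I$, then

$$\sup_{\mathcal I}|f|\le\big(c_0|\mathcal I|/|\mathcal E|\big)^{k-1}\sup_{\mathcal E}|f|,$$

where $c_0$ is an absolute constant.

Every scalar $p$-signal is a locally uniform limit of such sums: separate the roots along the imaginary axis and keep the initial values. So the inequality holds for scalar $p$-signals. Apply it with

$$\mathcal E=\big\{t\in J:\ |f(t)|^2\le2|J|^{-1}\|f\|^2_{L^2(J)}\big\},$$

which has measure at least $|J|/2$. For vector or matrix signals, take inner products with unit vectors.

(b) The function $\zeta(t)=\int_0^\infty e^{Ms}f(t-s)\,ds$ is a $p$-signal solution. It is the only one because $p(M)$ is invertible. For $t\in\mathcal I$ and $s\ge0$, part (a) gives

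$$|f(t-s)|\le c(1+s)^{k-1}\sup_{\mathcal I}|f|.$$

Integrating against the uniform exponential bound on $e^{Ms}$ proves the estimate.

(c) By (7) with $\Lambda=I$, $G(\iota\omega)$ is invertible on $\Omega$. Complexify the steady-state map. Its kernel is finite dimensional and invariant under $d/dt$. If it were nonzero, it would contain an eigenfunction $v_0e^{\iota\omega t}$ with $v_0\neq0$ and $\omega\in\Omega$. This would give $G(\iota\omega)v_0=0$, which is impossible. So the map is injective, and hence bijective.

Identify a $p$-signal with its derivatives of orders $0,\dots,k-1$ at $t=0$. The map is then an invertible matrix that depends continuously on $p$ and on the member of $\mathcal N$. The supremum norm on $[0,1]$ is also continuous in these coordinates and in $p$. Compactness gives the estimate on $[0,1]$. By translation invariance it holds on every unit interval, and therefore on every interval of length at least one. $\square$
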